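# Safe Support Screening and the Pass Complexity of LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many passes over the data are needed to solve LASSO when its $p\times p$ Gram matrix does not fit in memory. We present **s**afe **s**upport **s**creening (S3), which discards candidate supports instead of individual features. If some optimal solution has at most $k$ nonzero coefficients, S3 finds an exact solution in $2k+4$ passes while storing $O(pk\log p)$ numbers. This holds for every design matrix, with no dependence on conditioning, on the penalty, or on the size of the coefficients. We also show that $\Omega(k)$ passes are necessary unless the memory is $\Omega(p^2/k^5)$ bits, even when the Gram matrix has condition number at most three. For relative accuracy $\varepsilon$, memory between $p^{1+c}$ and $p^{2-c}$, and $k\le p^{c/6}$, the number of passes on polynomially bounded data is $\Theta(\min\{k,\,1+\log(1/\varepsilon)/\log p\})$. These results concern passes and memory. The computation between passes takes time $p^{O(k)}$.

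## 1. Introduction

When a data set is too large to be held in memory, a LASSO solver must scan it repeatedly. One scan suffices if the Gram matrix can be stored, but this takes memory quadratic in the number of features. Standard solvers use much less memory, and their scan counts then depend on the conditioning of the design. LASSO solutions are often very sparse, which raises a basic question: **does sparsity of the solution alone bound the number of passes, with memory nearly linear in the number of features?** To our knowledge, no such bound was known for exact solutions on general designs. We show that the number of passes is linear in the support size, and that this is optimal.

Let $X\in\mathbb R^{n\times p}$ with $p\ge2$, let $y\in\mathbb R^n$, and let $\lambda>0$. The problem is

$$P^*=\min_\beta P(\beta),\qquad P(\beta)=\tfrac12\|X\beta-y\|^2+\lambda\|\beta\|_1 .$$

Write $g(\beta)=X^T(X\beta-y)$. A vector $\beta$ is optimal exactly when it satisfies the KKT condition $-g(\beta)\in\lambda\,\partial\|\beta\|_1$. Let $s$ be the smallest support size of an optimal solution. An *$\varepsilon$-solution* is a vector with

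$$P(\beta)-P^*\le\varepsilon\,(P(0)-P^*).$$

In a *pass*, the samples (rows of $X$ with their labels) arrive in an arbitrary order. The algorithm may be randomized, and it produces its answer after the last pass. When we count bits, the entries of $X$, $y$ and $\lambda$ are integers of at most $L$ bits, where $L\ge\log_2(np)$.

### 1.1 Screening, Working Set and Homotopy Methods

Proximal gradient methods (Beck and Teboulle, 2009) use one pass per iteration. Their iteration bounds are polynomial in $1/\varepsilon$ or in a condition number. Homotopy methods (Efron et al., 2004) are exact, but they follow a path that can have exponentially many segments (Mairal and Yu, 2012).

Safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015) removes features that provably vanish at the optimum. Working set methods (Johnson and Guestrin, 2015) alternate between solving a small sub-problem and checking the other features against its residual. Neither approach guarantees that the sub-problems stay small. Theorem 6 gives problems with $s=2$ on which such methods must bring in a constant fraction of all features.

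### 1.2 Sketching Methods

One-pass sketches give approximate solutions of sparse regression and LASSO, with memory polynomial in $1/\varepsilon$ (Mai et al., 2023).

The closest work to our upper bounds is the iterative Hessian sketch of Pilanci and Wainwright (2016), which combines exact gradients with a sketched quadratic term. Its sketch size is governed by a Gaussian width, whose bound for $\ell_1$ constraints involves restricted eigenvalues. It converges geometrically and has no finite termination guarantee. We use the same kind of quadratic model, but evaluate it only at sparse vectors and turn it into a screening rule.

### 1.3 Random Sampling and Multi-Pass Lower Bounds

The sampling algorithm of Clarkson (1995) gives exact streaming algorithms for linear programs, with pass bounds that grow with the number of variables (Assadi, Karpov and Zhang, 2019). Maiti et al. (2023) find sparse equilibria of matrix games by eliminating candidate supports through random sampling, and we also take supports as the objects to eliminate. Our main lower bound is a reduction from the hidden-pointer chasing problem of Assadi, Chen and Khanna (2019).

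### 1.4 Our Contributions

We give a screening rule with two properties. It never discards an optimal support, and it discards every support whose sub-problem is no better than the current solution. One gradient thus compares the current solution with all candidate supports, however small the differences in objective value are. Progress can then be measured by the number of surviving supports, which does not depend on conditioning.

Given $k\ge s$, this yields an exact solution in $2k+4$ passes (Theorem 2). We also give an algorithm for approximate solutions (Theorem 3) and a lower bound matching both (Theorems 4 and 5). For fixed $c\in(0,1/2)$, $k\le p^{c/6}$ and $L=O(\log p)$, the pass complexity of exact solutions is as follows.

| Memory in bits | Passes |
|---|---|
| at most $p^{1-c}$ | $\Omega(p^c)$, even for $k=1$ |
| between $p^{1+c}$ and $p^{2-c}$ | $\Theta(k)$ |
| $O(p^2\log p)$, enough for the Gram matrix | $1$ |

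The middle row is our main result. The other two rows are elementary. Section 5 treats other losses and penalties.

## 2. Safe Support Screening (S3) for LASSO

Fix $1\le k\le p$. A *candidate* is a set of $k$ features, so there are $N=\binom pk\le(ep/k)^k$ candidates. The *value* of a candidate $S$ is

$$v(S)=\min\{P(\beta):\operatorname{supp}\beta\subseteq S\}.$$

A matrix $Z$ is a *$\delta$-sketch* if

$$(1-\delta)\|Xw\|^2\le\|Zw\|^2\le(1+\delta)\|Xw\|^2\quad\text{for all $2k$-sparse } w. \tag{1}$$

Condition (1) compares $Z$ with $X$ and assumes nothing about $X$ itself.

**Lemma 1** *Let $0<\delta\le1/4$, and let $\Pi$ be an $r\times n$ matrix of independent random signs. For some $r=O(\delta^{-2}k\log(ep/k))$, the matrix $Z=\Pi X/\sqrt r$ is a $\delta$-sketch with probability at least $9/10$.*

This lemma is standard, and Appendix A recalls its proof.

### 2.1 SAMPLE and SCREEN Operations

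For a reference vector $b$, define

$$\ell_b(\beta)=g(b)^T(\beta-b)+\lambda\|\beta\|_1-\lambda\|b\|_1,\qquad U_b(\beta)=\ell_b(\beta)+\frac{\|Z(\beta-b)\|^2}{2(1-\delta)} .$$

Once $Z$ and $g(b)$ are stored, $U_b$ can be evaluated without the data. We say that $S$ *survives* $b$ if $U_b(\beta)<0$ for some $\beta$ supported in $S$.

> **Algorithm 1: S3**
>
> Set $m=\lceil ep/k\rceil$ and $\delta=1/4$. Let $\mathcal C_0$ be the set of all candidates. Compute $Z$ during the first pass.
>
> For $t=1,\dots,k+2$:
>
> 1. **SAMPLE** (one pass). Draw $m$ independent uniform members of $\mathcal C_{t-1}$. Accumulate $X_S^TX_S$ and $X_S^Ty$ for each drawn $S$. Solve these sub-problems, and let $b_t$ be a solution of smallest objective value.
> 2. **CHECK** (one pass). Compute $g(b_t)$. If the KKT condition holds, return $b_t$.
> 3. **SCREEN** (no pass). Let $\mathcal C_t$ be the members of $\mathcal C_{t-1}$ that survive $b_t$.
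>
> Report failure if the loop ends or some $\mathcal C_t$ is empty.

**Theorem 1** *Let $Z$ be a $\delta$-sketch with $\delta\le1/4$. Let $b$ be $k$-sparse, and put $\Gamma=P(b)-P^*$.*

*a) Every $k$-sparse $\beta$ satisfies $P(\beta)-P(b)\le U_b(\beta)$.*

*b) Every $k$-sparse optimal solution $\beta^*$ satisfies $U_b(\beta^*)\le-(1-3\delta)\Gamma$.*

*c) Every candidate that survives $b$ has $v(S)<P(b)$. If $\Gamma>0$, every candidate with $v(S)=P^*$ survives $b$.*

**Proof:** Expanding the square gives, for all $b$ and $\beta$,

$$P(\beta)-P(b)=\ell_b(\beta)+\tfrac12\|X(\beta-b)\|^2. \tag{2}$$

At an optimal solution $\beta^*$, the KKT condition says that $\ell_{\beta^*}\ge0$ everywhere. So for all $\beta$,

$$P(\beta)-P^*\ge\tfrac12\|X(\beta-\beta^*)\|^2. \tag{3}$$

a) The vector $\beta-b$ is $2k$-sparse. Apply the left inequality of (1) in (2).

b) Let $E=\|X(\beta^*-b)\|^2$. By (2), $\ell_b(\beta^*)=-\Gamma-E/2$. By (3), $E\le2\Gamma$. The right inequality of (1) now gives

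$$U_b(\beta^*)\le-\Gamma-\frac E2+\frac{1+\delta}{1-\delta}\cdot\frac E2=-\Gamma+\frac{\delta E}{1-\delta}\le-(1-3\delta)\Gamma .$$

c) The first claim follows from a), and the second from b). (Q.E.D.)

**Remark 1** *The sketch does not estimate the values $v(S)$ accurately enough to rank them. The rule works because global optimality, through (3), makes the sketching error at $\beta^*$ a small fraction of the current gap. The rule may discard other candidates that improve on $b$, and this does no harm.*

### 2.2 Implementation

To compute $\Pi X$, we draw $r$ fresh signs when a sample arrives and add their outer product with that row. The matrix $\Pi$ is never stored. Only $\|Zw\|^2=\|\Pi Xw\|^2/r$ is used, so all arithmetic is rational.

The sets $\mathcal C_t$ are not stored either. Membership is determined by $Z$ and the pairs $(b_j,g(b_j))$ for $j\le t$. To draw a uniform member, we enumerate the candidates and count the members, draw a random index, and enumerate again.

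Each sub-problem and each survival test minimizes a convex quadratic plus an $\ell_1$ penalty in $k$ variables. The next lemma, proved in Appendix A, solves these exactly.

**Lemma 2** *Suppose that $\frac12\|A\beta\|^2+a^T\beta+\lambda\|\beta\|_1$ attains its minimum. Then it has a minimizer whose support $J$ indexes linearly independent columns of $A$, and*

$$\beta_J=-(A_J^TA_J)^{-1}(a_J+\lambda\sigma)\quad\text{for some }\sigma\in\{\pm1\}^J .$$

We therefore try the at most $3^k$ pairs $(J,\sigma)$ and keep the best point. The sub-problems attain their minima because $P$ is coercive. When (1) holds, $U_b$ is also coercive on each candidate, by Theorem 1-a). When (1) fails, we run the same enumeration, and the KKT check still prevents a wrong answer.

## 3. Convergence Analysis

### 3.1 Exact Solutions

**Theorem 2** *For every $X$, $y$ and $\lambda$, Algorithm 1 has the following properties.*

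*a) It makes at most $2k+4$ passes, and any vector it returns is optimal.*

*b) If $k\ge s$, it returns a vector with probability at least $4/5$.*

*c) It stores $O(pk\log(ep/k))$ numbers, which occupy $O(pk(k+\log p)L)$ bits. Its running time is $p^{O(k)}\operatorname{poly}(n,L)$.*

**Proof:** a) Each iteration makes two passes, and a vector is returned only after the KKT check.

b) Condition on a sketch satisfying (1). This condition covers all $2k$-sparse vectors at once, so Theorem 1 applies although the iterates depend on $Z$.

Let $W_t=|\mathcal C_t|$ if the algorithm has not returned by the end of iteration $t$, and let $W_t=0$ otherwise. Since $k\ge s$, some candidate has value $P^*$. By Theorem 1-c), it survives as long as the algorithm continues. So $W_t\ge1$ unless the algorithm has returned.

Fix the history before iteration $t$, and let $S_1,\dots,S_m$ be the draws. By Theorem 1-c), $W_t$ is at most the number of $S\in\mathcal C_{t-1}$ with $v(S)<\min_i v(S_i)$.

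Let $S_0$ be one more independent uniform draw from $\mathcal C_{t-1}$. At most one of the $m+1$ draws has a value strictly below all the others. By symmetry,

$$\mathbb E[W_t\mid\text{history}]\le W_{t-1}\Pr\Big[v(S_0)<\min_{1\le i\le m}v(S_i)\Big]\le\frac{W_{t-1}}{m+1}. \tag{4}$$

We have $W_0=N\le m^k$ and $m\ge3$. Hence

$$\Pr[W_{k+2}\ge1]\le\frac{m^k}{(m+1)^{k+2}}\le\frac1{16}.$$

With Lemma 1, the total failure probability is at most $1/16+1/10<1/5$.

c) The memory has four parts.

- The matrix $\Pi X$ has $O(pk\log(ep/k))$ entries of $O(L)$ bits.
- The sampled sub-problems take $O(mk^2)=O(pk)$ integers of $O(L)$ bits.
- There are at most $k+2$ pairs $(b_t,g(b_t))$. By Lemma 2 and Cramer's rule, $b_t$ has numerators and a common denominator of $O(kL)$ bits. The same then holds for $g(b_t)$, so these pairs take $O(pk^2L)$ bits.
- Fraction-free elimination on one system of order at most $k$ uses $O(k^2)$ numbers of $O(kL)$ bits. This space is reused.

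Adding these gives the memory bounds. Apart from polynomial factors, the time is that of enumerating $N3^k\le(3p)^k$ supports and sign patterns. (Q.E.D.)

**Remark 2** *The number of passes does not depend on $L$, and parts a) and b) hold for real data in exact arithmetic. If $s\ge1$ is unknown, we run the algorithm with $k=1,2,4,\dots$, capped at $p$. With probability at least $4/5$ it stops at some $k<2s$, after $O(s)$ passes in total.*

### 3.2 Approximate Solutions

For moderate accuracy, fewer passes suffice. Compute a sketch with $\delta=1/q$, start from $b_0=0$, and iterate

$$b_{t+1}\in\arg\min\{U_{b_t}(\beta):\ \beta\text{ is $k$-sparse}\}. \tag{5}$$

This is a version of the iterative Hessian sketch with a cardinality constraint. The constraint is what removes the need for restricted eigenvalues.

**Theorem 3** *Let $k\ge s$, and let $q$ be an integer with $4\le q\le p$. With probability at least $9/10$, iteration (5) produces a $(3/q)^t$-solution in $t$ passes. It uses $O(pk(q^2\log p+k+t)L)$ bits.*

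**Proof:** The first pass computes $Z$ and $g(0)$, and each later pass computes one gradient. Suppose that (1) holds, and let $\beta^*$ be a $k$-sparse optimum. Theorem 1-a) and b) give

$$P(b_{j+1})-P(b_j)\le U_{b_j}(b_{j+1})\le U_{b_j}(\beta^*)\le-(1-3/q)\,(P(b_j)-P^*).$$

So each step multiplies the gap by at most $3/q$.

The sketch takes $O(pkq^2L\log p)$ bits. By Lemma 2, each step solves a linear system of order at most $k$ whose matrix has $O(L)$-bit entries. This adds $O(kL)$ bits to the numerators and common denominator of the iterate. Only the latest gradient is kept, which takes $O(pktL)$ bits. Elimination takes a further $O(k^3L+k^2tL)$ bits. (Q.E.D.)

## 4. Lower Bounds

### 4.1 Lower Bound for Streaming Algorithms

The next theorem applies to all algorithms, regardless of running time.

**Theorem 4** *Let $p$ be sufficiently large, and let $T$ be an integer with $3\le T\le p^{1/3}$. There is a family of LASSO problems with $p$ features such that:*

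*a) $X$ has at most $15p^2$ rows with entries in $\{0,\pm1\}$, the labels lie in $\{0,1,2\}$, and $\lambda=1$;*

*b) $X^TX$ has condition number at most $3$, and $s=T+1$;*

*c) any randomized algorithm that finds a $p^{-4T}$-solution with probability at least $2/3$, in at most $(T-1)/2$ passes, uses $\Omega(p^2/T^5)$ bits of memory.*

The proof is in Appendix B. The active features form a chain, and each link is a Gram entry to which two different parts of the stream contribute. Combining Theorem 4 with the upper bounds determines the pass complexity.

**Theorem 5** *Fix $c\in(0,1/2)$ and $C\ge4$. Let $p$ be sufficiently large, $L=\lceil C\log_2p\rceil$, $1\le k\le p^{c/6}$ and $0\le\varepsilon<1$. Suppose that the memory is between $p^{1+c}$ and $p^{2-c}$ bits. The number of passes necessary and sufficient to find an $\varepsilon$-solution with probability at least $2/3$, on all problems with $s\le k$, is*

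$$\Theta\Big(\min\Big\{k,\ 1+\frac{\log(1/\varepsilon)}{\log p}\Big\}\Big).$$

*For $\varepsilon=0$ this is $\Theta(k)$.*

**Proof:** Algorithm 1 makes $2k+4$ passes and uses $O(p^{1+c/3}\log^2p)$ bits. Theorem 3 with $q=\lfloor p^{c/4}\rfloor$ needs $t=\lceil\log(1/\varepsilon)/\log(q/3)\rceil$ passes. We use it only when $t\le2k+4$, in which case it needs $O(p^{1+2c/3}\log^2p)$ bits. Both algorithms fit in $p^{1+c}$ bits, which proves the upper bound.

For the lower bound, set

$$T=\min\{k-1,\ \lfloor\log(1/\varepsilon)/(4\log p)\rfloor\}.$$

If $T<3$, the claimed bound is a constant, and at least one pass is necessary. Otherwise Theorem 4 applies, because $T+1\le k$ and $\varepsilon\le p^{-4T}$. Its memory bound is $\Omega(p^{2-5c/6})$, which exceeds $p^{2-c}$ for large $p$. So more than $(T-1)/2$ passes are needed. (Q.E.D.)

**Remark 3** *Memory nearly linear in $p$ is also necessary for few passes. Given $a,a'\in\{0,1\}^p$, stack two identity matrices, use the labels $2a$ and $2a'$, and set $\lambda=3$. The support of the solution is the intersection of the two sets. Deciding whether this intersection has size zero or one takes $\Omega(p)$ bits of communication (Razborov, 1992). So the product of memory and passes is $\Omega(p)$, even for $k=1$.*

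### 4.2 Lower Bound for Working Set Methods

Call an algorithm *column-based* if it is given $X^Ty$, $\|y\|$ and the feature norms, and learns more only by requesting columns of $X^TX$. This describes the usual homotopy and working set methods, because the correlations of a residual with all features are determined by the Gram columns of the features that have entered.

**Theorem 6** *For $p\ge5$, there is a family of LASSO problems with unique $2$-sparse solutions on which any column-based algorithm that finds the support with probability at least $2/3$ requests more than $p/4$ columns in the worst case.*

The proof is in Appendix C. A column-based method that admits at most $w$ new features per pass therefore needs $\Omega(p/w)$ passes on this family. Algorithm 1 uses at most eight.

## 5. S3 for Other Losses and Penalties

In this section we count stored real numbers and assume exact computation on the data held in memory.

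Let the objective be $f(X\beta)+\lambda\|\beta\|_1$, where the known function $f$ is $\gamma$-strongly convex and $\alpha$-smooth. The ratio $\omega=\alpha/\gamma$ depends only on the loss, and it equals one for least squares. We now let each pass present the *features* one at a time, so that a sub-problem can be solved by holding its $k$ columns.

**Theorem 7** *Suppose that some optimum is $k$-sparse, and let $r=k\log(ep/k)+\log(2\omega)$. For every $X$, an exact solution can be found with probability at least $4/5$ in $O(\omega\log(2\omega)\,k\log(ep/k))$ passes over the features, storing $O(nr+pr^2)$ numbers.*

The proof is in Appendix C.

**Remark 4** *For least squares, Theorem 1 uses only convexity of the penalty. The candidates may therefore be any $N$ known subspaces of dimension at most $k$, one of which contains an optimum, provided that the sub-problems attain their minima. A sketch with $O(k+\log N)$ rows preserves all sums of two candidates. Then (4) gives an exact solution in $O(1+\log N/\log(ep/k))$ passes. For example, a fused LASSO solution on a tree with at most $j\ge1$ jumps is found in $O(j)$ passes.*

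## 6. Conclusions

In the range of Theorem 5, the worst-case number of passes needed to solve LASSO exactly is proportional to the support size of the solution. Conditioning does not change this order: the upper bound holds for all designs, and the lower bound holds for well-conditioned ones.

Our algorithms run in polynomial time only for fixed $k$. We do not know whether $\operatorname{poly}(k,\log p)$ passes and $p\cdot\operatorname{poly}(k,\log p)$ memory can be achieved in polynomial time. Losses without strong convexity, such as the hinge and logistic losses, also remain open.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** We use the following subspace embedding theorem (Vershynin, 2018, Theorem 4.6.1). There is an absolute constant $C_0$ with this property. If $V\subseteq\mathbb R^n$ is a fixed subspace of dimension at most $d$ and $r\ge C_0\delta^{-2}(d+\log(2/\eta))$, then with probability at least $1-\eta$,

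$$(1-\delta)\|u\|^2\le\|\Pi u\|^2/r\le(1+\delta)\|u\|^2\quad\text{for all }u\in V. \tag{6}$$

Apply (6) to the column span of $X_{S\cup S'}$ for each pair of candidates, with $d=2k$ and $\eta=1/(10N^2)$. A union bound gives (1). (Q.E.D.)

**Proof of Lemma 2:** Choose a minimizer $\beta$ whose support $J$ is as small as possible. Suppose that $Aw=0$ for some nonzero $w$ supported in $J$.

On the line $\beta+\tau w$, the objective is affine until a coordinate in $J$ reaches zero. It has a minimum at $\tau=0$, so it is constant on that interval. Some coordinate does reach zero in one of the two directions. This gives a minimizer with smaller support, a contradiction.

So $A_J$ has independent columns. Stationarity in the coordinates of $J$ gives the formula, with $\sigma=\operatorname{sign}(\beta_J)$. (Q.E.D.)

## Appendix B. Proof of Theorem 4

In *hidden-pointer chasing* there are two sets $\mathcal X,\mathcal Y$ of size $h$ and four players.

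- For each $x\in\mathcal X$, players A and B each hold a subset of $\mathcal Y$. These subsets have exactly one common element, called the pointer of $x$.
- For each element of $\mathcal Y$, players C and D likewise hold two subsets of $\mathcal X$, which define its pointer.

Starting from a fixed $z_0\in\mathcal X$, let $z_t$ be the pointer of $z_{t-1}$. The task is to output $z_T$.

Communication proceeds in phases. In odd phases C and D communicate freely, and in even phases A and B do. A phase ends when a message is sent to the other pair.

**Lemma 3 (Assadi, Chen and Khanna, 2019)** *Every randomized protocol with at most $T$ phases that outputs $z_T$ with probability at least $2/3$ communicates $\Omega(h^2/T^2)$ bits.*

**Construction.** Set $h=\lfloor(p-1)/T\rfloor\ge p/(2T)$ and $d=12h$. Arrange the features in layers. Layer $0$ is the single feature $z_0$. For $1\le t\le T$, layer $t$ is a copy of $\mathcal Y$ if $t$ is odd, and a copy of $\mathcal X$ if $t$ is even. The remaining features are padding. We identify $z_t$ with its copy in layer $t$.

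Take $v$ in layer $t-1$ and $w$ in layer $t$. Two players hold sets for $v$. Let $a_{vw},a'_{vw}\in\{0,1\}$ indicate whether these sets contain $w$. Create three samples with label zero and rows

$$e_v+(1-2a_{vw})e_w,\qquad e_v+(1-2a'_{vw})e_w,\qquad e_v+e_w .$$

Each of the first two rows is known to one player, and the third is public.

These rows contribute at most $6h$ to each diagonal entry of $G=X^TX$, and the amount does not depend on the inputs. For each feature $v$, add public rows $e_v$ until $G_{vv}=d$. Give one of these rows the label $c_v$ and the others the label zero. Here $c_{z_0}=2$, $c_v=1$ for the other features in the layers, and $c_v=0$ for padding.

Then $(X^Ty)_v=c_v$. For features in consecutive layers,

$$G_{vw}=3-2(a_{vw}+a'_{vw}),$$

which equals $-1$ if $w$ is the pointer of $v$, and is $1$ or $3$ otherwise. All other off-diagonal entries vanish.

There are at most $3ph+12ph\le15p^2$ samples. The absolute off-diagonal entries in a row of $G$ sum to at most $6h=d/2$. So the eigenvalues of $G$ lie in $[d/2,3d/2]$. In particular, the solution for $\lambda=1$ is unique.

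**The solution.** Define $u_{-1},\dots,u_{T+1}$ by

$$u_{T+1}=0,\qquad u_{t-1}=d\,u_t-u_{t+1}\quad(0\le t\le T),$$

with $u_T>0$ scaled so that $u_{-1}=1$. Backward induction gives $(d-1)u_t\le u_{t-1}\le d\,u_t$. So the sequence is strictly decreasing, and

$$u_0\le\frac1{d-1},\qquad u_T\ge d^{-(T+1)}. \tag{7}$$

Let $\beta^*=\sum_{t=0}^Tu_te_{z_t}$. We check the KKT condition for the correlations $-g(\beta^*)_v=c_v-(G\beta^*)_v$.

- At $z_0$, we have $(G\beta^*)_{z_0}=du_0-u_1=1$, so the correlation is $1$.
- At $z_t$ with $t\ge1$, we have $(G\beta^*)_{z_t}=-u_{t-1}+du_t-u_{t+1}=0$, so the correlation is $1$.
- At any other $w$ in layer $t\ge1$,
$$0<u_{t-1}-u_{t+1}\le(G\beta^*)_w\le3u_{t-1}+3u_{t+1}\le6u_0<1 .$$
So the correlation lies in $(0,1)$.
- At a padding feature, the correlation is $0$.

Hence $\beta^*$ is the solution and $s=T+1$. This proves a) and b).

**Decoding.** The equations above give $\beta^{*T}G\beta^*=u_0$ and $\sum_v(c_v-1)\beta^*_v=u_0$. Therefore $P(0)-P^*=u_0/2$.

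Let $\beta$ be an $\varepsilon$-solution with $\varepsilon=p^{-4T}$. For $p\ge48$ we have $16d^{2T}\le(48p)^{2T}\le1/\varepsilon$. Using (3), the eigenvalue bound and (7),

$$\|\beta-\beta^*\|^2\le\frac4d\cdot\frac{\varepsilon u_0}2<\frac{4\varepsilon}{d^2}\le\frac{u_T^2}4 .$$

So $z_T$ is the unique largest coordinate of $\beta$ in layer $T$.

**Simulation.** Put the public samples first in the stream, followed by those of C, D, A and B. Player C handles the public samples. Suppose that an algorithm uses $\rho$ passes and $M$ bits. The players simulate each pass by forwarding the memory in this order, which takes two phases.

Allowing one more phase to announce the answer, the protocol has at most $2\rho+1\le T$ phases. It communicates at most $4\rho M+O(\log h)$ bits. By Lemma 3, this quantity is $\Omega(p^2/T^4)$. Since $T\le p^{1/3}$, the logarithmic term is negligible, and $M=\Omega(p^2/T^5)$. (Q.E.D.)

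## Appendix C. Proofs of Theorems 6 and 7

**Proof of Theorem 6:** Let $\theta=1/(2p)$, and choose a pair $\{u,v\}$ uniformly at random. Let $G$ have unit diagonal and all off-diagonal entries equal to $\theta$, except that $G_{uv}=G_{vu}=\theta-1$.

The vector $e_u-e_v$ has eigenvalue $2-\theta$. Vectors that vanish on the pair and sum to zero have eigenvalue $1-\theta$. On the remaining two dimensions, $G$ is represented in an orthonormal basis by

$$\begin{pmatrix}\theta&\theta\sqrt{2(p-2)}\\ \theta\sqrt{2(p-2)}&1+(p-3)\theta\end{pmatrix},$$

whose determinant is $\theta(1-(p-1)\theta)>0$. So $G$ is positive definite.

Choose a square $X$ with $X^TX=G$, choose $y$ with $X^Ty=2\cdot\mathbf 1$, and set $\lambda=1$. By symmetry, $\|y\|^2=4\cdot\mathbf 1^TG^{-1}\mathbf 1$ does not depend on the pair. The vector $(e_u+e_v)/\theta$ has correlation $1$ on the pair and $0$ elsewhere, so it is the unique solution.

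The initial information and the columns outside the pair do not depend on the pair. Fix the random choices of an algorithm that makes at most $p/4$ requests. Until it requests $u$ or $v$, it follows one fixed sequence of requests, ending with one fixed answer. That sequence meets the pair with probability at most $1/2$. The success probability is therefore at most $1/2+1/\binom p2<2/3$. (Q.E.D.)

**Proof of Theorem 7:** Let $P$ denote the new objective, and define $\ell_b$ using $g(b)=X^T\nabla f(Xb)$. With $E=\|X(\beta-b)\|^2$, identity (2) is replaced by

$$\ell_b(\beta)+\tfrac\gamma2E\le P(\beta)-P(b)\le\ell_b(\beta)+\tfrac\alpha2E. \tag{8}$$

Convexity gives $\ell_b(b+\tau(\beta-b))\le\tau\ell_b(\beta)$ for $0\le\tau\le1$.

The reference vector $b$ may now be dense. Let $V_S(b)$ be the span of $b$ and the coordinate vectors in $S$. For each new $b$, one pass computes $Xb$. A second pass computes $g(b)$ and a fresh sketch $Z$ with $O(r)$ rows. By (6) and a union bound, with probability at least $9/10$ every sketch used below satisfies the inequalities in (1), with $\delta=1/4$, on all of its spaces $V_S(b)$. We analyze the algorithm up to the first sketch that fails. Write $\Gamma=P(b)-P^*$, and let $\beta^*$ be a $k$-sparse optimum.

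*Improvement.* Replace $b$ by a minimizer of

$$\ell_b(\beta)+\tfrac{2\alpha}3\|Z(\beta-b)\|^2$$

over $\bigcup_SV_S(b)$. By (8), this function is at least $P(\beta)-P(b)$. Take $\tau=3/(5\omega)$ and $E=\|X(\beta^*-b)\|^2$. At the point $b+\tau(\beta^*-b)$, the function is at most

$$-\tau\big(\Gamma+\tfrac\gamma2E\big)+\tfrac{5\alpha}6\tau^2E=-\tau\Gamma .$$

So each improvement multiplies the gap by at most $1-3/(5\omega)$.

*Screening.* Keep $S$ if some $\beta$ supported in $S$ satisfies

$$\ell_b(\beta)+\tfrac{2\gamma}5\|Z(\beta-b)\|^2\le0 .$$

By (8), $\beta^*$ satisfies this test. Any $\beta$ that satisfies it has $\ell_b(\beta)\le-0.3\gamma E$, where $E=\|X(\beta-b)\|^2$. Applying (8) at $b+\tau(\beta-b)$ with $\tau=0.3/\omega$ gives $\Gamma\ge0.045\,\gamma^2E/\alpha$. Consequently,

$$v(S)-P^*\le\Gamma+\tfrac\alpha2E\le13\omega^2\Gamma. \tag{9}$$

*Rounds.* In each round, draw one uniform surviving candidate, load its columns and solve its sub-problem. Return the solution if it passes the KKT check. Otherwise let $\Gamma_0>0$ be its gap. Starting from this solution, make $\lceil(5\omega/3)\ln(26\omega^2)\rceil$ improvements, and screen at the resulting point.

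By (9), every survivor has $v(S)-P^*\le\Gamma_0/2$. It is therefore strictly better than the drawn candidate, and (4) holds with $m=1$. After $\lceil\log_2N\rceil+4$ rounds, the total failure probability is at most $1/16+1/10<1/5$.

Each round takes $O(\omega\log(2\omega))$ passes. We retain one triple $(b,g(b),Z)$ per round, which takes $O(pr^2)$ numbers in total. The current sign matrix and the loaded columns take $O(nr)$ more. (Q.E.D.)
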